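# Smoothness Saturates at Long Horizons in Weakly Smooth MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maran et al. (2024a) proved a regret bound for Weakly Smooth Markov decision processes (MDPs). Its exponent in the number of episodes $K$ improves with the smoothness order $\nu$, but its constant is exponential in the horizon $H$. Their lower bound for this constant concerns $\nu=0$, where the regret bound does not apply. We prove lower bounds at high orders of smoothness. Let $d=d_S+d_A$ be the state-action dimension. If $d_A\le d_S$ and $5\le\nu<d_S/2-1$, every algorithm has worst-case regret
$$\Omega\Big(\min\Big\{2^H K^{\frac{d+\nu+1}{d+2\nu+2}},\ K^{1-3/d}\Big\}\Big).$$
Thus, from $H=\log_2K$ onward, derivatives beyond the third cannot bring the regret below $K^{1-3/d}$. A second construction reaches the range of the original regret bound and shows that its constant cannot be made subexponential. Finally, an upper bound with a generative model shows that, for $d_S=d_A$, the number three is sharp up to a factor $1+2/(\nu+1)$.

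## 1 Introduction

In reinforcement learning (RL) with continuous states and actions, the achievable regret depends on the regularity of the environment. For Lipschitz MDPs it has order $K^{(d+1)/(d+2)}$, which is almost linear in high dimension. To escape this rate, Maran et al. (2024a) introduced *Weakly Smooth* MDPs, whose Bellman optimality operator is bounded on functions with $\beta=\nu+1$ bounded derivatives. For $\beta>d/2$, their algorithm Legendre-Eleanor has regret
$$\widetilde{\mathcal O}\Big(C^H K^{\frac{3d/2+\beta}{d+2\beta}}\Big).\tag{1}$$
They leave open how far their guarantees can be improved.

**Why the Horizon?** The factor $C^H$ appears because each Bellman backup may multiply the norm of the Q-function by a constant. If this really happens, then $C^H$ is a power of $K$ already at logarithmic horizons, and the exponent in (1) no longer describes the difficulty of the problem.

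Maran et al. (2024a) show that it happens for $\nu=0$, using deterministic expanding dynamics. Their example is not Weakly Smooth for any $\nu\ge1$: maximizing over actions creates kinks, and its transitions preserve them. At higher orders, the dynamics must smooth out all such kinks. We show that they can do so while still making the optimal Q-function rougher at every step.

**Our Contributions.** We reduce the lower bound to the existence of an object that we call an *amplifier* (Section 3), and we construct two amplifiers from random signs (Section 4). They give exponential-in-$H$ lower bounds at arbitrarily high orders of smoothness, which we complement with an upper bound (Section 5). We then compare with earlier work (Section 6). Proofs are in Appendix B.

## 2 Preliminaries

**Markov decision processes.** We use the model of Maran et al. (2024a). The spaces are $\mathcal S=[-1,1]^{d_S}$, $\mathcal A=[-1,1]^{d_A}$ and $\mathcal Z=\mathcal S\times\mathcal A$, with $d_S,d_A\ge1$. Stage $h\in[H]$ has a mean reward $r_h$, observed with $1$-subgaussian noise, and a transition kernel $p_h$.

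**Value functions and Bellman operators.** Write $V_f(s)=\max_a f(s,a)$ and $P_hV(z)=\int V\,dp_h(\cdot|z)$, with $P_H=0$. The Bellman optimality operator is $\mathcal T_hf=r_h+P_hV_f$. Hence $Q_h^*=\mathcal T_hQ^*_{h+1}$, with $Q_{H+1}^*=0$. For a signed measure $\mu$, we write $\mu(V)=\int V\,d\mu$.

**Smoothness.** On $\mathcal C^{\nu,1}(\mathcal Z)$ we use the norm $\|f\|_\beta=\max_{|\gamma|\le\beta}\|D^\gamma f\|_\infty$. For noninteger $\alpha$, $\|\cdot\|_\alpha$ is the usual Hölder norm. Let $\mathfrak M(L,H)$ be the class of MDPs with $|Q_h^\pi|\le1$ for every policy $\pi$ and
$$\|\mathcal T_hf\|_\beta\le L(\|f\|_\beta+1)\qquad\text{for all }h\text{ and all }f\in\mathcal C^{\nu,1}(\mathcal Z).\tag{2}$$
These are the Weakly Smooth MDPs of order $\nu$ with constant $L$.

**Agent's goal.** The regret is $R_K=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big)$. We denote the minimax expected regret over $\mathfrak M(L,H)$ by $R^*(K,H)$.

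We also consider a generative model, which returns a reward and a next state for any chosen $(h,s,a)$. Let $n^*(\varepsilon,H)$ be the least number of calls with which some algorithm guarantees $\mathbb E\|V_1^*-V_1^{\hat\pi}\|_\infty\le\varepsilon$ throughout the class.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu,d_S,d_A$ and may change from line to line. We set
$$\tau=\frac{\beta d}{d+2\beta}<\beta,$$
so that the smooth bandit rate $K^{(d+\beta)/(d+2\beta)}$ equals $K^{1-\tau/d}$.

## 3 Amplification in MDPs

We need a signed measure that detects a small, rapid oscillation of one Q-function, but barely responds to any Q-function of bounded norm.

**Definition 1 (Amplifier).** Let $3\le\alpha<\beta$. An *$\alpha$-amplifier* assigns to every sufficiently large integer $N$ two smooth functions $g_N,w_N$ on $\mathcal Z$ and a finitely supported signed measure $\mu_N$ on $\mathcal S$. We require $\mu_N(\mathcal S)=0$, $|\mu_N|(\mathcal S)\le1$, and:

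1. $\|g_N\|_\beta\le C$, and $|g_N(s,a)|\le C/N$ whenever $s\in\operatorname{supp}\mu_N\cup\{0\}$;
2. $\|w_N\|_\infty\le CN^{-\alpha}$ and $\|w_N\|_\beta\le CN^{\beta-\alpha}$;
3. $\Delta_N:=\mu_N(V_{g_N+w_N})\ge cN^{-\alpha}$;
4. $|\mu_N(V_f)|\le CN^{-\beta}\|f\|_\beta$ for every $f\in\mathcal C^{\nu,1}(\mathcal Z)$.

Let $\bar\mu_N=|\mu_N|+(1-|\mu_N|(\mathcal S))\delta_0$. Suppose that $Q_{h+1}^*=g_N+w_N$ up to an additive constant. For a large fixed $q$, give stage $h$ the reward $g_{qN}$ and the kernel
$$p_h(\cdot|z)=\bar\mu_N+\frac{w_{qN}(z)}{\Delta_N}\,\mu_N.\tag{3}$$
Then $Q_h^*=g_{qN}+w_{qN}$ up to a constant, so the frequency has been multiplied by $q$. The coefficient of $\mu_N$ in (3) has norm $O(N^\beta)$, which property 4 cancels. The constant $L$ therefore does not grow with $N$.

**Proposition 1.** *Suppose that an $\alpha$-amplifier exists and $\alpha<\tau$. There is $L$, independent of $K,H,\varepsilon$, such that for all $K\ge1$ and $H\ge3$,*
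$$R^*(K,H)\ge c\min\Big\{2^HK^{\frac{d+\beta}{d+2\beta}},\ K^{1-\alpha/d}\Big\}.\tag{4}$$
*Moreover, for all $\varepsilon\le c$ and $H\ge\log_2(1/\varepsilon)$,*
$$n^*(\varepsilon,H)\ge c\,\varepsilon^{-d/\alpha}.\tag{5}$$
*Both bounds hold with a fixed initial state, known noiseless rewards, and only one unknown transition kernel.*

## 4 Random Sign Constructions

Both amplifiers put $\mu_N$ on a tube of width $1/N$. On this tube, a smooth function is determined up to error $O(N^{-\beta})$ by finitely many functions of the long state coordinates and the action. This limits the metric entropy of the functions $V_f$. We choose $g_N$ so that $V_{g_N+w_N}$ displays as many independent signs as this entropy allows, up to a constant factor.

### 4.1 Smoothness below $d_S/2$: one maximizer

Write $s=(x,y)$ with $y\in\mathbb R^{d_A}$, and take
$$g_N(s,a)=y\cdot a-\frac{|a|^2}{2N}.$$
Its maximizer $a=Ny$ sweeps the whole action space as $y$ crosses the tube. The function $w_N$ is a random sum of bumps of width $1/N$ in $(x,a)$. Each support point of $\mu_N$ in the construction selects one bump.

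**Proposition 2.** *If $d_A\le d_S$ and $3<\beta<d_S/2$, a $3$-amplifier exists.*

### 4.2 Smoothness beyond $d_S/2$: tied maximizers

Independent signs give square-root cancellation, which causes the restriction $\beta<d_S/2$. To go further, we let each state have $k$ tied maximizers and weight it by the product of their signs. The same signs then serve many more states, and the cancellation improves.

**Proposition 3.** *Suppose that $D:=\max\{\beta+1,d_A\}\le d_S-2$, and set*
$$t=\max\Big\{1,\frac{D}{d_S-D-1}\Big\},\qquad \alpha=2+t\Big(2+\frac{\beta}{d_A}\Big).\tag{6}$$
*If $\alpha<\beta$, an $\alpha$-amplifier exists.*

### 4.3 Why Three?

In the first construction, a change of $1/N$ in the state moves the maximizer by a constant. The curvature of $g_N$ in the action is accordingly $1/N$. Moving to a neighboring bump then costs about $N^{-1}\cdot N^{-2}$. Bumps of height $N^{-3}$ can therefore be read separately, whatever the value of $\nu$.

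## 5 Theoretical Guarantees

Propositions 1 and 2 give our main result.

**Theorem 1.** *Let $d_A\le d_S$, $\beta<d_S/2$ and $1/\beta+2/d<1/3$. There is $L=L(\nu,d_S,d_A)$ such that, for all $K\ge1$ and $H\ge3$,*
$$R^*(K,H)\ge c\min\Big\{2^HK^{\frac{d+\beta}{d+2\beta}},\ K^{1-3/d}\Big\}.$$
*Moreover, $n^*(\varepsilon,H)\ge c\,\varepsilon^{-d/3}$ for $\varepsilon\le c$ and $H\ge\log_2(1/\varepsilon)$.*

The third hypothesis says that $\tau>3$. It follows from the second whenever $\nu\ge5$. It also holds for $\nu=4$, $d\ge16$, and for $\nu=3$, $d\ge25$. When it fails, the smooth bandit rate is already at least $K^{1-3/d}$.

Propositions 1 and 3 give the following extension.

**Theorem 2.** *Let $\max\{\beta+1,d_A\}\le d_S-2$, and let $\alpha$ be given by (6). If $\alpha<\tau$, then (4) and (5) hold for some $L=L(\nu,d_S,d_A)$.*

This range overlaps that of (1).

**Corollary 1.** *Let $m\ge80$, $d_A=m$, $d_S=4m+1$ and $\nu=3m-2$. Then $\beta>d/2$, and no algorithm satisfies (1) on the class of Theorem 2 with $C^H$ replaced by $e^{o(H)}$.*

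*Proof.* Here $t=3$ and $\alpha<17<\tau$. For $K=2^H$, Theorem 2 gives $R^*\ge cK^{1-17/(5m+1)}\ge cK^{0.9576}$. The exponent in (1) is $1-\frac{m-3}{22m-2}<0.9563$, and $e^{o(H)}=K^{o(1)}$. This also excludes high-probability bounds: take failure probability $1/K$ and use $R_K\le2K$. ∎

As $m\to\infty$, the exponent in (1) tends to $21/22$, while the exponent of the lower bound tends to $1$.

The next result limits how much stronger these lower bounds could be. Its constants may also depend on $L$ and $\alpha$.

**Theorem 3.** *Let $\nu\ge2$ and $L\ge1$, and set*
$$\alpha_0=\max\Big\{\frac{\beta(d_S+2d_A)}{\beta d_S+2d_A},\ \frac{2\beta}{d_S+4}\Big\}.$$
*For each $\alpha<\alpha_0$, all MDPs in $\mathfrak M(L,H)$ satisfy $\|Q_h^*\|_\alpha\le C$, uniformly in $h$ and $H$. Moreover, for $\varepsilon\le1$,*
$$n^*(\varepsilon,H)\le\widetilde{\mathcal O}\Big(H\,(H/\varepsilon)^{\max\{2+d/\beta,\ d/\alpha_0\}}\Big).$$

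Take $d_S=d_A$ in Theorem 1 and $H=\lceil\log_2(1/\varepsilon)\rceil$. The two theorems give
$$c\,\varepsilon^{-\frac d3}\le n^*(\varepsilon,H)\le\widetilde{\mathcal O}\Big(\varepsilon^{-\frac d3\left(1+\frac2\beta\right)}\Big).$$
For example, let $d_S=d_A=3\beta$ with $\beta\ge5$. At every fixed horizon, $\widetilde{\mathcal O}(\varepsilon^{-8})$ samples suffice. At a logarithmic horizon, the optimal exponent lies between $2\beta$ and $2\beta+4$.

The second term of $\alpha_0$ shows that saturation at three cannot occur when $\beta>3(d_S+4)/2$. Thus the restriction $\beta<d_S/2$ in Theorem 1 has the right order.

## 6 Comparison with Related Literature

| Source | Setting | Type | Regret order |
|---|---|---|---|
| Maran et al. (2024a) | Weakly Smooth, $\beta>d/2$ | upper | $C^HK^{\frac{3d/2+\beta}{d+2\beta}}$ |
| Maran et al. (2024c) | Mildly Smooth | upper | $\mathrm{poly}(H)K^{\frac{2d+\beta}{2d+2\beta}}$ |
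| Maran et al. (2024a) | Weakly Smooth, $\nu=0$ | lower | $C^HK^{\frac{d+1}{d+2}}$ for large $K$ |
| Liu et al. (2021) | Smooth bandits | lower | $K^{\frac{d+\beta}{d+2\beta}}$ |
| **Theorem 1** | Weakly Smooth, $H\ge\log_2K$ | lower | $K^{1-3/d}$ |
| **Corollary 1** | Weakly Smooth, $\beta>d/2$, $H\ge\log_2K$ | lower | $K^{1-17/d}$ |

The last two rows hold under the stated conditions on the dimensions.

### 6.1 Lipschitz MDPs

The closest earlier result is the lower bound of Maran et al. (2024a, Appendix B.6). We borrow their plan of placing a bandit problem at the first stages and using the remaining stages to enlarge its norm. Our mechanism for enlarging the norm is different. A signal that decays geometrically along the horizon also appears in the lower bound of Weisz et al. (2021) for linear $Q^*$.

Sinclair et al. (2019) obtain regret $\widetilde{\mathcal O}(H^{5/2}K^{(d+1)/(d+2)})$ when rewards are bounded and noiseless and the $Q_h^*$ have a fixed Lipschitz constant. Since $\alpha_0>1$, Theorem 3 supplies this constant. In the setting of Theorem 1, with noiseless rewards and $H=\lceil\log_2K\rceil$, the optimal regret exponent therefore lies between $1-3/d$ and $1-1/(d+2)$.

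### 6.2 Smooth MDPs with a Generative Model

Maran et al. (2024b) obtain the exponent $2+d/\beta$ for a periodic version of Weak Smoothness, with a constant exponential in $H$. This exponent is optimal at fixed horizon. Theorem 1 also holds in their periodic setting (Appendix B.3). Under its hypotheses, no algorithm attains that exponent with a subexponential constant.

### 6.3 Mildly Smooth and Kernelized MDPs

Maran et al. (2024c) obtain polynomial dependence on $H$ when $\mathcal T_h$ maps all bounded functions to smooth ones. Hu and Simchi-Levi (2026) determine the minimax exponent for Sobolev kernel MDPs, also with polynomial dependence on $H$. In both settings, the smoothness of a backup is controlled by the supremum norm of its input, which rules out amplification. To our knowledge, no horizon-dependent separation from the smooth bandit exponent was known for Weakly Smooth MDPs of order $\nu\ge3$.

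### 6.4 Maxima of Smooth Families

Yomdin (1983) studied which functions are suprema of smooth families. Our estimates use the entropy bounds of Kolmogorov and Tikhomirov (1959), chaining (Dudley, 1967), and hypercontractivity (Bonami, 1970). The upper bound adapts polyhedral approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975) and the representation of Fourier modes by hinge functions (Breiman, 1993).

## 7 Conclusions

A Bellman operator can be bounded on $\mathcal C^{\nu,1}$ for a large $\nu$ and still produce, in logarithmically many steps, an optimal Q-function that hides bumps of width $1/N$ and height $N^{-3}$. In the regimes above, the known exponents are unattainable without a factor exponential in the horizon.

**Future works.** We do not determine the exact long-horizon exponent. Our bounds nearly match for sample complexity with $d_S=d_A$, but the gap is larger for regret and for $d_A\ll d_S$. Our lower bounds do not cover $d_A>d_S$, $\nu>d_S-4$, or low dimensions. They also use stage-dependent dynamics, as the original model permits.

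## A Notation

We write $|\cdot|$ for the Euclidean norm and $\Gamma_N=\{0,1/N,\dots,(N-1)/N\}$. In each dimension $m$ we fix three smooth, compactly supported functions with values in $[0,1]$.

| Function | Support contained in | Further property |
|---|---|---|
| $\psi$ | $(-1/2,1/2)^m$ | $\psi(0)=1$ |
| $\chi$ | $(-1,1)^m$ | $\chi=1$ on $[-1/2,1/2]^m$ |
| $\omega$ | $(-1,1)^m$ | $\sum_{x\in\mathbb Z^m}\omega(\cdot-x)=1$ |

## B Omitted Proofs

### B.1 From amplifiers to lower bounds (Proposition 1)

Multiply $g_N$ and $w_N$ by the same small constant, so that $\|g_N\|_\beta\le1/8$, $\|w_N\|_\infty\le1/8$, and the second bound in property 1 is $1/(8N)$. Fix $N_0\ge4$ from which the amplifier is defined.

By properties 2 and 3, $\|w_{qN}\|_\infty/\Delta_N\le Cq^{-\alpha}$. Fix an integer $q\ge2$ for which this is at most one and $q^{\tau-\alpha}\ge2$. Then (3) is a probability kernel. Put $N_j=N_0q^j$.

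**The instances.** Choose integers $0\le J\le H-3$ and $M\ge N:=N_J$. Set $\zeta=\frac14(N/M)^\beta$. For each $x\in\Gamma_M^{d_S}$, independently, let $\theta_x=\varnothing$ with probability $1/2$. Otherwise, let $\theta_x$ be uniform on $\Gamma_M^{d_A}$. Define
$$u_\theta(s,a)=\zeta\sum_{x:\,\theta_x\ne\varnothing}\psi\big(M(s-x),M(a-\theta_x)\big).$$
The summands have disjoint supports, so $0\le u_\theta\le1/4$ and $\|u_\theta\|_\beta\le CN^\beta$. The stages are as follows.

- Stage 1 has reward zero and moves to a uniform point of $\Gamma_M^{d_S}$.
- Stage 2 has reward zero and kernel $\bar\mu_N+u_\theta(z)\mu_N$.
- For $j=J,\dots,1$, stage $3+J-j$ has reward $g_{N_j}$ and kernel (3) with $N_{j-1}$ in place of $N$.
- Stage $3+J$ has reward $g_{N_0}+w_{N_0}$. All remaining transitions lead to $0$, and all later rewards vanish.

**The instances belong to $\mathfrak M(L,H)$.** Each kernel is either independent of $z$ or of the form $\bar\mu_{N_j}+u(z)\mu_{N_j}$. In the latter case $\|u\|_\beta\le CN_j^\beta$, by the bound on $u_\theta$ or by properties 2 and 3. Property 4 gives
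$$\|P_hV_f\|_\beta\le\|f\|_\infty+\|u\|_\beta\,|\mu_{N_j}(V_f)|\le C\|f\|_\beta.$$
Every reward has norm at most $C$, because $N_0$ is fixed. Thus (2) holds with $L$ independent of $J,M,H$.

Along any trajectory, starting at any stage, the first $g$-term is at most $1/8$ in absolute value. The later ones total at most $\sum_j1/(8N_j)\le1/4$, and $|w_{N_0}|\le1/8$. Hence $|Q_h^\pi|\le1$.

**The optimal values.** Since every $\mu_{N_j}$ has mass zero, induction on $j$ gives $Q^*_{3+J-j}=g_{N_j}+w_{N_j}+\text{const}$. Consequently,
$$Q_2^*=\Delta_Nu_\theta+\text{const}.\tag{7}$$

**The information bound.** We follow the change-of-measure argument of Auer et al. (2002). Consider a learner that observes at most
$$T\le\frac{M^d}{16\zeta^2}=M^{d+2\beta}N^{-2\beta}$$
stage-2 transitions, at adaptively chosen points, and outputs $\hat\pi$. No other stage depends on $\theta$.

For $(x,b)\in\Gamma_M^{d_S}\times\Gamma_M^{d_A}$, let $T_{x,b}$ count the stage-2 queries in the open cube of side $1/M$ centered at $(x,b)$. Draw an action $\hat a_x\sim\hat\pi_2(\cdot|x)$, and let $E_{x,b}$ be the event $\|\hat a_x-b\|_\infty<1/(2M)$. Write $\mathbb P_{x,b}$ for the law of the interaction and of the other coordinates of $\theta$, given $\theta_x=b$.

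The density of $\mu_N$ with respect to $\bar\mu_N$ has mean zero and absolute value at most one. Since $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$, we have $\mathrm{KL}(\bar\mu_N\,\|\,\bar\mu_N+u\mu_N)\le u^2$ for $|u|\le1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{x,\varnothing}\|\mathbb P_{x,b})\le\zeta^2\,\mathbb E_{x,\varnothing}T_{x,b}\le2\zeta^2\,\mathbb ET_{x,b},$$
where the last expectation is under the prior.

For fixed $x$, the events $E_{x,b}$ are disjoint. Pinsker's and Jensen's inequalities therefore yield
$$M^{-d}\sum_{x,b}\mathbb P_{x,b}(E_{x,b})\le M^{-d_A}+\sqrt{\zeta^2T/M^d}\le\frac12.$$
If $\theta_x=b$ and $E_{x,b}$ fails, the action $\hat a_x$ loses $\zeta\Delta_N$ by (7). Averaging over the prior,
$$\mathbb E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big]\ge\frac{\zeta\Delta_N}{4}\ge c_1N^{\beta-\alpha}M^{-\beta},\tag{8}$$
for a constant $c_1\le1$.

**Regret.** Let $J\le H-3$ be the largest integer with $q^{Jd}\le K$, and set
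$$M=\big\lceil N_0(KN^{2\beta})^{1/(d+2\beta)}\big\rceil.$$
Then $M\ge N$ and $K\le M^{d+2\beta}N^{-2\beta}$. Applying (8) to the policy of each episode gives
$$R^*(K,H)\ge cN^{\tau-\alpha}K^{1-\tau/d}.$$
Since $N\ge\min\{q^{H-3},K^{1/d}/q\}$ and $q^{\tau-\alpha}\ge2$, this proves (4).

**Sample complexity.** Let $J$ be the largest integer with $c_1N_J^{-\alpha}>\varepsilon$, and set $M=N$. For small $\varepsilon$ we have $0\le J\le\frac13\log_2(1/\varepsilon)\le H-3$ and $N\ge c\,\varepsilon^{-1/\alpha}$. By (8), $N^d$ samples do not suffice. This proves (5). ∎

### B.2 Random measures on a tube

Fix $d_A\le D\le d_S$. Write $s=(x,y)$, where $x$ has $D-d_A$ coordinates, possibly none. Define the tube $\mathcal U_N=\{s\in\mathcal S:\|y\|_\infty\le1/N\}$.

**Lemma 1.** *For $1\le\ell\le N$, the class $\{V_f|_{\mathcal U_N}:\|f\|_\beta\le1\}$ has a uniform cover of radius $C\ell^{-\beta}$ and cardinality at most $\exp(C\ell^D)$.*

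*Proof.* Taylor expansion in $y$ gives, on $\mathcal U_N\times\mathcal A$,
$$f(x,y,a)=\sum_{|\gamma|<\beta}\frac{y^\gamma}{\gamma!}f_\gamma(x,a)+O(N^{-\beta}).$$
Here $f_\gamma=D_y^\gamma f(\cdot,0,\cdot)$ is a function of $D$ variables with $\|f_\gamma\|_{\beta-|\gamma|}\le1$.

By Kolmogorov and Tikhomirov (1959), the unit ball of order $b$ on $[-1,1]^D$ has a uniform cover of radius $\ell^{-b}$ and cardinality at most $\exp(C\ell^D)$. Replace each $f_\gamma$ by an element of the corresponding cover. This changes its term by at most $N^{-|\gamma|}\ell^{|\gamma|-\beta}\le\ell^{-\beta}$. Maximizing over $a$ does not increase the error. ∎

Let $\mathcal B$ be a finite set. Let $k\le d_S$ and $n$ be positive integers with $|\mathcal B|n\ge cN^D$. Fix points $s_{b,\mathbf i}\in\mathcal U_N$ for $b\in\mathcal B$ and $\mathbf i\in[n]^k$. With independent uniform signs $\sigma_{b,j,i}$, where $j\in[k]$ and $i\in[n]$, define
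$$\xi=\frac1{|\mathcal B|n^k}\sum_{b,\mathbf i}\Big(\prod_{j=1}^k\sigma_{b,j,i_j}\Big)\delta_{s_{b,\mathbf i}}.$$

**Lemma 2.** *Suppose that either*

- *(a) $k=n=1$ and $\beta<D/2$; or*
- *(b) $k\ge2$, $n^{k-1}\ge N^D$ and $\beta<D$.*

*Then $\mathbb E\sup_{\|f\|_\beta\le1}|\xi(V_f)|\le CN^{-\beta}$.*

*Proof.* Set $D'=D/2$ in case (a) and $D'=D$ in case (b), so that $D'>\beta$. Let $1\le\ell\le N$, and let $\mathcal G$ be a fixed set of at most $\exp(C\ell^D)$ functions bounded by one. We first show that
$$\mathbb E\max_{G\in\mathcal G}|\xi(G)|\le C(\ell/N)^{D'}.\tag{9}$$

In case (a), this is the subgaussian maximal inequality, which gives the bound $\sqrt{2\log(2|\mathcal G|)/|\mathcal B|}$.

In case (b), write $\xi(G)=|\mathcal B|^{-1}\sum_bX_b$. The $X_b$ are independent, centered polynomials of degree $k$ in the signs. They satisfy $|X_b|\le1$ and, by orthogonality, $\mathbb EX_b^2\le n^{-k}$.

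Bonami's inequality states that a degree-$k$ polynomial $X$ in independent uniform signs satisfies $\|X\|_{L^p}\le(p-1)^{k/2}\|X\|_{L^2}$ for $p\ge2$. Hence
$$\mathbb E|X_b|^p\le\min\{1,p/n\}^{kp/2}\le(p/n)^{k+p-2},$$
where we used $kp/2\ge k+p-2$. Take $\lambda=n/(2e)$. Since $p!\ge(p/e)^p$,
$$\mathbb Ee^{\pm\lambda X_b}\le1+n^{2-k}\sum_{p\ge2}2^{-p}p^{k-2}\le\exp(Cn^{2-k}).$$
Independence and Jensen's inequality now give
$$\mathbb E\max_G|\xi(G)|\le\frac{\log(2|\mathcal G|)+C|\mathcal B|n^{2-k}}{\lambda|\mathcal B|}\le C\frac{\ell^D}{N^D}+Cn^{1-k}.$$
This proves (9), because $n^{1-k}\le N^{-D}$.

Finally, approximate $V_f$ by Lemma 1 at the scales $\ell=2^i\le N$, and telescope. The $i$-th increment, including the initial approximation, is bounded by $C2^{-i\beta}$ and belongs to a fixed set of size $\exp(C2^{iD})$. The remainder is at most $CN^{-\beta}$. Therefore
$$\mathbb E\sup_f|\xi(V_f)|\le CN^{-\beta}+C\sum_{2^i\le N}2^{-i\beta}(2^i/N)^{D'}\le CN^{-\beta}.\qquad∎$$

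The next lemma reduces both constructions to a geometric condition.

**Lemma 3.** *Let $3\le\alpha<\beta$. For every large $N$, suppose that Lemma 2 applies and that we have:*

- *a smooth $g$ with $\|g\|_\beta\le C$ and $|g|\le C/N$ on $\mathcal U_N\times\mathcal A$;*
- *smooth bumps $\psi_{b,j,i}:\mathcal Z\to[0,1]$ with disjoint supports and $\|\psi_{b,j,i}\|_\beta\le CN^\beta$;*
- *a number $\eta$ with $cN^{-\alpha}\le\eta\le CN^{-\alpha}$.*

*Call $\psi_{b,1,i_1},\dots,\psi_{b,k,i_k}$ the bumps selected by $s=s_{b,\mathbf i}$. Suppose that, for every such $s$:*

- *(S1) each selected bump equals one at some $(s,a)$ with $g(s,a)=V_g(s)$;*
- *(S2) if an unselected bump is positive at $(s,a)$, then $g(s,a)\le V_g(s)-\eta$.*

*Then an $\alpha$-amplifier exists.*

*Proof.* Set $w=\eta\sum_{\sigma_{b,j,i}=-1}\psi_{b,j,i}$. By (S1), (S2) and disjointness,
$$V_{g+w}(s_{b,\mathbf i})=V_g(s_{b,\mathbf i})+\eta-\eta\,\mathbf 1\{\sigma_{b,j,i_j}=1\text{ for all }j\}.$$
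Let $\Phi$ be the fraction of pairs $(b,\mathbf i)$ whose $k$ signs are all positive. Integrating the last identity gives
$$\xi(V_{g+w})=\xi(V_g)+\eta\,\xi(1)-\eta\Phi.$$

Since $0\le\Phi\le1$ and $\mathbb E\Phi=2^{-k}$, we have $\mathbb P(\Phi\ge2^{-k-1})\ge2^{-k-1}$. By Lemma 2 and Markov's inequality, we can fix signs for which both
$$\Phi\ge2^{-k-1}\qquad\text{and}\qquad|\xi(V_f)|\le CN^{-\beta}\|f\|_\beta\ \text{ for all }f.$$
In particular, $|\xi(1)|\le CN^{-\beta}$.

Take $g_N=g$, $w_N=w$ and $\mu_N=\frac12(\xi(1)\delta_0-\xi)$. This measure has mass zero and total variation at most one. Properties 1, 2 and 4 follow from the bounds above. Finally,
$$\mu_N(V_{g+w})\ge\eta\,2^{-k-2}-CN^{-\beta}\ge cN^{-\alpha}$$
for large $N$, because $\alpha<\beta$. This is property 3. ∎

### B.3 The first amplifier (Proposition 2)

Take $D=d_S$ and $k=n=1$, so that $y\in\mathbb R^{d_A}$. For $b=(x_b,a_b)\in\mathcal B=\Gamma_N^{d_S}$, set
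$$s_b=(x_b,a_b/N),\qquad\psi_b(s,a)=\psi\big(N(x-x_b),N(a-a_b)\big).$$
Let $g(s,a)=y\cdot a-|a|^2/(2N)$ and $\eta=1/(8N^3)$. Lemma 2(a) applies, and the size conditions of Lemma 3 hold. Moreover,
$$g(s_b,a)=\frac{|a_b|^2-|a-a_b|^2}{2N}.$$
The maximizer is $a_b$, which proves (S1).

If $\psi_{b'}(s_b,a)>0$ with $b'\ne b$, then $x_{b'}=x_b$ and $a_{b'}\ne a_b$. Hence $|a-a_b|\ge1/(2N)$, which proves (S2). Lemma 3 applies with $\alpha=3$. ∎

*Remark (periodic version).* Restrict $\mathcal B$ to $[0,1/4]^{d_S}$ and multiply $g$ by $\chi(y)\chi(a)$. For large $N$, the cutoff equals one wherever a bump is positive at a state $s_b$. It also leaves $V_g(s_b)\ge0$ unchanged. Thus (S1) and (S2) still hold. All rewards and kernel coefficients in Appendix B.1 now extend to smooth periodic functions.

### B.4 The second amplifier (Proposition 3)

Set
$$k=d_S-D\ge2,\qquad n=\lceil N^t\rceil,\qquad\rho=\lceil(kn)^{1/d_A}\rceil,\qquad A=N^{-2}\rho^{-\beta}.$$
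Then $n\ge N$ and $n^{k-1}\ge N^D$. The assumption $\alpha<\beta$ implies $t<d_A$, so $\rho\le N$ for large $N$. The tube has $d_A+k$ thin coordinates, which we now write as $(y,y')\in\mathbb R^{d_A}\times\mathbb R^k$.

Divide $\mathcal A$ into $\rho^{d_A}$ equal cubes, and label $kn$ of them by pairs $(j,i)\in[k]\times[n]$. Let $o_{j,i}$ be their centers, and let $v_{j,i}(a)=\rho(a-o_{j,i})$ be the local coordinates. Define
$$g(s,a)=A\sum_{j,i}\chi(v_{j,i}(a))\Big[1-|Ny-v_{j,i}(a)|^2-(Ny'_j-i/n)^2\Big].$$
The summands have disjoint supports. Hence $\|g\|_\beta\le CAN^2\rho^\beta=C$, and $|g|\le CA\le C/N$ on the tube.

Let $\mathcal B$ consist of the pairs $b=(x_b,v_b)$ with
$$x_b\in\Gamma_N^{D-d_A},\qquad v_b\in(\rho/N)\mathbb Z^{d_A}\cap[-1/2,1/2]^{d_A}.$$
We have $|\mathcal B|n\ge N^Dn/(2\rho)^{d_A}\ge cN^D$, so Lemma 2(b) applies. Define
$$s_{b,\mathbf i}=\Big(x_b,\frac{v_b}N,\frac{\mathbf i}{nN}\Big),\qquad\psi_{b,j,i}(s,a)=\psi\Big(N(x-x_b),\frac N\rho\big(v_{j,i}(a)-v_b\big)\Big).$$
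Since $\rho\le N$, each bump is supported inside its own action cube. The bumps have disjoint supports and norm at most $CN^\beta$.

For $a$ in cube $(j,i)$, with local coordinate $v$,
$$g(s_{b,\mathbf i},a)=A\chi(v)\Big[1-|v-v_b|^2-\frac{(i-i_j)^2}{n^2}\Big].$$
Outside the labeled cubes, $g$ vanishes. Thus $V_g(s_{b,\mathbf i})=A$, and this value is attained at the center of every selected bump. This proves (S1).

If an unselected bump is positive at $(s_{b,\mathbf i},a)$, then either $i\ne i_j$ or $|v-v_b|\ge\rho/(2N)\ge1/(2n)$. In both cases, $g\le A-A/(4n^2)$. So (S2) holds with
$$\eta=\frac A{4n^2}\asymp N^{-2-t\beta/d_A-2t}=N^{-\alpha}.$$
Lemma 3 completes the proof. ∎

### B.5 The upper bound (Theorem 3)

Constants may now depend on $L$ and $\alpha$. We use three classical facts.

- Hölder functions on a cube extend to the whole space with comparable norm.
- For $0<\alpha<\alpha'$, one has $\|f\|_\alpha\le C\|f\|_\infty^{1-\alpha/\alpha'}\|f\|_{\alpha'}^{\alpha/\alpha'}$.
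- By Jackson's theorem, a periodic $1$-Lipschitz function is within $C/M$ of a trigonometric polynomial of degree $M$.

Applying (2) to $f=0$ gives $\|r_h\|_\beta\le L$. Applying it to $\lambda f$ and letting $\lambda\to\infty$ gives
$$\|P_hV_f\|_\beta\le L\|f\|_\beta.\tag{10}$$
Put $\kappa=2d_A/d_S$ and $\alpha_1=2(1+\kappa)/(2+\kappa)\in(1,2)$. Since $\beta>2$, we have $\alpha_1<\beta(1+\kappa)/(\beta+\kappa)\le\alpha_0<\beta$.

**Lemma 4.** *Let $(\kappa_1,\kappa_2)$ be either $(1+\kappa,\beta-1)$ or $(1,1+d_S/2)$. If $\|Q\|_{\alpha_1}\le1$, there is a decomposition $V_Q=\sum_{j\ge0}W_j$, independent of the MDP, with*
$$\|W_j\|_\infty\le C2^{-j\kappa_1},\qquad\|P_hW_j\|_\beta\le C2^{j\kappa_2}.$$

*Proof for the first pair.* Fix an integer $M\ge1$. We approximate $V_Q$ within $CM^{-1-\kappa}$ by a sum of $2^{d_S}+1$ functions $V_f$ with $\|f\|_\beta\le CM^{\beta-1}$. Telescoping along $M=2^j$ and using (10) then proves the claim.

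*Smoothing.* Extend $Q$, and convolve it in $s$ with an even mollifier of width $M^{-1-\kappa/2}$. The error is at most $CM^{-(1+\kappa/2)\alpha_1}=CM^{-1-\kappa}$. The first and second $s$-derivatives of the result are bounded by $C$ and $CM$, respectively. Its maximum $V$ over $a\in\mathcal A$ is therefore bounded and $C$-Lipschitz, and $V+CM|s|^2$ is convex on $\mathbb R^{d_S}$.

Let $\bar f$ be the mollification of $V$ at width $1/M$, viewed as a function independent of $a$. Then $|D^\gamma\bar f|\le CM^{|\gamma|-1}$ for $1\le|\gamma|\le\beta$. The remainder $U=V-\bar f$ is $C$-Lipschitz and bounded by $C/M$, and $U+CM|s|^2$ is convex.

*Local approximation.* For $x\in\mathbb Z^{d_S}$, put $U_x(v)=MU((x+v)/M)$. The function $\phi(v)=U_x(v)+C|v|^2$ is convex. On $[-1,1]^{d_S}$, its values and subgradients are bounded by a constant. Choose a subgradient $p(v)$ at each point of this cube.

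The set of vectors $v+p(v)$ is bounded. We can therefore choose points $v_i$, indexed by $i\in\{-M,\dots,M\}^{d_A}$, such that every $v+p(v)$ is within $CM^{-d_A/d_S}$ of some $v_i+p(v_i)$. For this index,
$$0\le\phi(v)-\phi(v_i)-p(v_i)\cdot(v-v_i)\le(p(v)-p(v_i))\cdot(v-v_i)\le CM^{-\kappa}.$$
The last step uses $4\,\mathbf u\cdot\mathbf v\le|\mathbf u+\mathbf v|^2$. Subtracting $C|v|^2$ from the tangent planes gives quadratics $G_{x,i}$, with bounded coefficients, such that $|U_x-\max_iG_{x,i}|\le CM^{-\kappa}$ on the cube.

*Gluing.* For $e\in\{0,1\}^{d_S}$, define
$$f_e(s,a)=\frac1M\sum_{x\equiv e\ (\mathrm{mod}\ 2)}\ \sum_i\omega(Ms-x)\,\omega(Ma-i)\,G_{x,i}(Ms-x).$$
Then $\|f_e\|_\beta\le CM^{\beta-1}$. At each $s$, at most one $x$ contributes. The weights $\omega(Ma-i)$ sum to one, and the action $i/M$ puts all the weight on $i$. Hence
$$V_{f_e}(s)=\frac1M\sum_{x\equiv e}\omega(Ms-x)\max_iG_{x,i}(Ms-x).$$
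It follows that $V_{\bar f}+\sum_eV_{f_e}$ is within $CM^{-1-\kappa}$ of $V_Q$, as required.

*Proof for the second pair.* Extend the Lipschitz function $V_Q$ periodically by reflection. Telescoping its Jackson approximations gives trigonometric polynomials $W_j$ of degree $2^j$ with $\|W_j\|_\infty\le C2^{-j}$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of the coefficients of $W_j$ sum to at most $C2^{j(d_S/2-1)}$.

Each real Fourier mode has the form $\varphi(\mathbf n\cdot s)$, where $|\mathbf n|=1$ and $\varphi$ is a sinusoid of frequency at most $C2^j$. On $\mathcal S$, it equals
$$\frac12\int_{-\sqrt{d_S}}^{\sqrt{d_S}}\varphi''(v)\,|\mathbf n\cdot s-v|\,dv$$
plus an affine function with coefficients at most $C4^j$. Now $|\mathbf n\cdot s-v|=V_f(s)$ for $f(s,a)=a_1(\mathbf n\cdot s-v)$, and $\|f\|_\beta\le C$. By (10), the image of the mode under $P_h$ has norm at most $C4^j$. Summing over the modes proves the claim. ∎

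**Regularity.** Choose the pair in Lemma 4 for which $\beta\kappa_1/(\kappa_1+\kappa_2)=\alpha_0$. It suffices to treat $\alpha\in(\alpha_1,\alpha_0)$. Since $\|P_hW_j\|_\infty\le\|W_j\|_\infty$, interpolation gives
$$\|P_hW_j\|_\alpha\le C2^{-j\kappa_1(1-\alpha/\alpha_0)}.$$
Summing over $j$ and rescaling $Q$, we obtain
$$\|\mathcal T_hQ\|_\alpha\le C(1+\|Q\|_{\alpha_1}).\tag{11}$$

Let $\mathcal F=\{Q:\|Q\|_{\alpha_1}\le\Lambda\}$. If $Q\in\mathcal F$ and $\|\mathcal T_hQ\|_\infty\le2$, a second interpolation gives $\|\mathcal T_hQ\|_{\alpha_1}\le C(1+\Lambda)^{\alpha_1/\alpha}$. This is at most $\Lambda$ for a sufficiently large constant $\Lambda$. Thus
$$Q\in\mathcal F\ \text{ and }\ \|\mathcal T_hQ\|_\infty\le2\quad\Longrightarrow\quad\mathcal T_hQ\in\mathcal F.\tag{12}$$
Backward induction puts every $Q_h^*$ in $\mathcal F$. Then (11) proves the first claim of the theorem.

**Estimating one backup.** Suppose that $\|F\|_\beta\le B$ and that $F$ can be sampled with $\sigma$-subgaussian noise. Then $F$ can be estimated with uniform error $\eta$, with high probability, from
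$$\widetilde{\mathcal O}\big((1+B/\eta)^{d/\beta}(1+\sigma/\eta)^2\big)\tag{13}$$
samples. To do so, divide $\mathcal Z$ into cubes of side at most $c(\eta/B)^{1/\beta}$. In each cube, use tensor Lagrange interpolation of degree $\beta-1$, estimating the values at the nodes by sample means.

For $Q\in\mathcal F$, truncate the decomposition of $V_Q$ at an index $J$ with $2^{J\kappa_1}\asymp1/\eta$, so that the tail is at most $\eta/2$. Estimate $r_h$ and $P_hW_0,\dots,P_hW_J$ separately, each with error $\eta/(2J+4)$. The reward costs $\widetilde{\mathcal O}(\eta^{-2-d/\beta})$ samples.

A sample $W_j(s')$ is bounded by $C2^{-j\kappa_1}$. By (13), the $j$-th term therefore costs
$$\widetilde{\mathcal O}\big((2^{j\kappa_2}/\eta)^{d/\beta}(2^{-j\kappa_1}/\eta)^2\big).$$
This expression is geometric in $j$. At $j=0$ it has order $\eta^{-2-d/\beta}$, and at $j=J$ it has order $\eta^{-d/\alpha_0}$. Hence $\widetilde{\mathcal O}(\eta^{-\max\{2+d/\beta,\,d/\alpha_0\}})$ samples suffice to estimate $\mathcal T_hQ$ within $\eta$.

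**The algorithm.** Set $\eta=\varepsilon/(8H)$ and $\hat Q_{H+1}=0$. For $h=H,\dots,1$, estimate $\mathcal T_h\hat Q_{h+1}$ from fresh samples, with failure probability $\varepsilon/(4H)$. Let $\hat Q_h$ be a nearest point to this estimate, in supremum norm, in the compact set $\mathcal F$. Output the greedy policy $\hat\pi$.

Suppose that all estimates succeed, and assume inductively that $\|\hat Q_{h+1}-Q_{h+1}^*\|_\infty\le2(H-h)\eta$. Then $\|\mathcal T_h\hat Q_{h+1}\|_\infty\le2$, so $\mathcal T_h\hat Q_{h+1}\in\mathcal F$ by (12). The choice of $\hat Q_h$ gives $\|\hat Q_h-\mathcal T_h\hat Q_{h+1}\|_\infty\le2\eta$, which continues the induction.

Summing these residuals shows that $\hat Q_1$ is within $2H\eta$ of both $Q_1^*$ and $Q_1^{\hat\pi}$. The policy therefore loses at most $4H\eta=\varepsilon/2$. The failure event has probability at most $\varepsilon/4$ and adds at most $\varepsilon/2$ to the expected loss. This proves the bound on $n^*$. ∎

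*Remark (fixed horizon).* One can instead project at stage $h$ onto the $\|\cdot\|_\beta$-ball of radius $(2L)^{H-h+1}$, which contains $\mathcal T_h\hat Q_{h+1}$ by (2). Estimating each backup in one piece with (13) gives the fixed-horizon rate $\widetilde{\mathcal O}(\varepsilon^{-2-d/\beta})$ used in Section 5.
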